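\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{fact}{Fact}
\newtheorem*{hypothesis}{Clique Hypothesis}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\pos}[1]{\langle #1\rangle_{+}}
\newcommand{\boole}[1]{\langle #1\rangle_{\mathrm{b}}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dn}{{\downarrow}}

\title{Solving Infinite-Domain CSPs Using Packing Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
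Many reasoning tasks in AI are constraint satisfaction problems (CSPs) whose constraints are logical combinations of finitely many basic relations on an infinite domain. Dabrowski, Jonsson, Ordyniak \& Osipov [\emph{Artif. Intell.} 317, 2023] showed that such problems are fixed-parameter tractable (fpt) in the primal treewidth $w$ if the basic relations have the patchwork property and a decidable CSP. We replace patchwork by a growth condition. Call the basic relations \emph{thin} if, for each fixed $k$, at most $s^{o(1)}$ pairwise disjoint relations have $k$-variable primitive positive definitions of size at most $s$. For thin relations, the CSP of every finite set of positive Boolean combinations is solvable in $n^{1+o(1)}$ time for each fixed $w$, using $n^{o(1)}$ bits of advice. For all other relations, one of these CSPs does not even have circuits of size $f(w)\cdot n^{O(1)}$, assuming an almost-everywhere circuit version of $\mathsf{FPT}\neq\mathsf{W[1]}$.

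The algorithm needs no advice, and runs in $f(w)\cdot n$ time, in a range of cases that includes the patchwork theorem and all $\omega$-categorical languages with a decidable theory. On the other hand, we construct an $\omega$-categorical language whose CSP is in $\mathsf{XP}$ but is unconditionally not fpt. We also prove that the known $2^{O(w^2)}$ dependence on $w$ for RCC5 and RCC8 is optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In the problem $\CSP(\Gamma)$, we are given variables together with constraints taken from a fixed set of relations $\Gamma$, and we ask whether all the constraints can be satisfied at once. Over a finite domain, dynamic programming solves instances of size $n$ and primal treewidth $w$ in $f(w)\cdot n$ time. Over an infinite domain, a bag of a tree decomposition has infinitely many assignments, so one has to find a smaller collection of states that can stand in for them. This article is about when such a collection exists.

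Bodirsky \& Dalmau~\cite{BD} obtained polynomial time for each fixed $w$ when $\Gamma$ is $\omega$-categorical, and Huang, Li \& Renz~\cite{HLR} did so for binary calculi with an amalgamation property. In both cases the degree of the polynomial grows with $w$. Dabrowski, Jonsson, Ordyniak \& Osipov~\cite[Theorem~6]{DJOO} made the degree independent of $w$ in the following setting. Let $\A$ be a finite set of jointly exhaustive and pairwise disjoint relations with the \emph{patchwork property}~\cite{LM}, and let $\CSP(\A)$ be decidable. Then $\CSP(\Gamma)$ is fixed-parameter tractable (fpt) for every finite set $\Gamma$ of Boolean combinations of relations in $\A$. They extended this to certain homogenisable structures, and Fichte et al.~\cite{FGJLV} recently observed that it carries over to the maximisation problem. We know of no more general fpt criterion of this kind. The status of the remaining $\omega$-categorical structures, the study of structures that are not $\omega$-categorical, and the optimal running time for RCC5 and RCC8 are all raised in~\cite[Section~7]{DJOO}.

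Our main result replaces patchwork by a condition that makes sense for every finite set of relations $\A$. The \emph{packing number} $\nu_k(s)$ is the largest number of non-empty, pairwise disjoint relations that have primitive positive definitions with $k$ variables and size at most $s$. We call $\A$ \emph{thin} if $\nu_k(s)=s^{o(1)}$ for each $k$. If $\A$ is thin, then the CSP of any finite set of positive Boolean combinations of its relations is solvable in almost linear time for each fixed $w$, given a short advice string that depends on $w$ and $n$ but not on the instance (Theorem~\ref{thm:main}). If $\A$ is not thin, then one of these CSPs has no circuits of size $f(w)\cdot n^{O(1)}$, under a circuit hardness assumption for \textsc{Clique} (Theorem~\ref{thm:converse}). Under that assumption, thinness is therefore exactly the condition under which the conclusion of the patchwork theorem holds non-uniformly.

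Theorem~\ref{thm:main} also has a uniform part. If $\CSP(\A)$ is decidable and the limits $\nu_k(\infty)$ are finite and computable, then no advice is needed and the running time is $f(w)\cdot n$. This contains the patchwork theorem. It also covers every $\omega$-categorical language with a decidable theory, including the languages over the atomless Boolean algebra that~\cite{DJOO} gives as an example beyond the reach of homogenisation. Some effectiveness assumption beyond decidability of the CSP is unavoidable, because there is an $\omega$-categorical language whose CSP is decidable but not fpt (Theorem~\ref{thm:counter}).

The case of bounded packing numbers is close to known ideas. Bodirsky, Hils \& Martin~\cite{BHM} characterise the CSPs with an $\omega$-categorical template by finiteness of the number of maximal existential positive types, and deriving linear-time algorithms from a finite index is classical~\cite{AF}. The main new step concerns unbounded packing numbers. A packing is a form of \emph{fooling set}~\cite{Birget}, and fooling sets normally give only lower bounds on the size of nondeterministic automata. We show that for CSPs they give upper bounds as well. Whenever $\nu_k$ is constant on an interval of length $m+2$, a maximum packing is a correct set of states for all formulas of size at most $m$. Automata that only have to be correct up to a given input size are studied under the name \emph{automaticity}~\cite{SB}, and our transitions are defined by inclusion, in the spirit of residual automata~\cite{DLT}.

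After the preliminaries in Section~\ref{sec:prelim}, the article has three parts. The first (Sections~\ref{sec:algorithm} and~\ref{sec:lower}) contains the algorithm and the lower bounds. Besides the converse to the main theorem, it determines the optimal dependence on $w$ for RCC5 and RCC8 under the Exponential Time Hypothesis (ETH), and for Boolean combinations over polynomial-time patchwork languages under its strong form (SETH). The second part (Section~\ref{sec:omega}) treats $\omega$-categorical structures. The third (Section~\ref{sec:beyond}) gives a thin structure whose CSP has no $\omega$-categorical template.

\section{Preliminaries}
\label{sec:prelim}

We fix notation and collect the standard facts that we use. Logarithms are to base $2$.

\subsection{Relational Structures}

A \emph{finite constraint language} $\A$ is a structure with a non-empty, possibly infinite domain $D$ and finitely many relations, each of positive arity. Its relations are \emph{jointly exhaustive and pairwise disjoint} (JEPD) if, for every arity $r$ that occurs in $\A$, the $r$-ary relations partition $D^r$.\footnote{In~\cite{DJOO}, exhaustiveness is stated for $r\geq2$. It is used there for every arity that occurs, when certificates are extended to complete ones.}

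By the theorem of Engeler, Ryll-Nardzewski and Svenonius, a countable structure is \emph{$\omega$-categorical} if and only if its automorphism group has finitely many orbits of $k$-tuples for every $k$. A structure is \emph{homogeneous} if all isomorphisms between its finite substructures extend to automorphisms. We use Fra\"iss\'e's Theorem in the following form. Consider a non-empty class of finite structures in a countable relational signature that has countably many isomorphism types, is closed under isomorphisms and substructures, and has the amalgamation property, including over the empty structure. Then it is the class of finite structures that embed into some countable homogeneous structure. Both theorems can be found in~\cite{Hodges}.

\subsection{Logic}

A \emph{$k$-formula} over $\A$ is built from $\top$, $\bot$ and atoms $R(x_{i_1},\dots,x_{i_r})$, with $R\in\A$ and variables among $x_1,\dots,x_k$, by means of binary $\wedge$, binary $\vee$ and the quantifiers $\exists x_1,\dots,\exists x_k$. A variable may be quantified many times. Equality is available only if it belongs to $\A$. The \emph{size} $|\phi|$ is the number of nodes in the parse tree of $\phi$. We call $\phi$ \emph{primitive} if it does not contain $\vee$.

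We regard every $k$-formula as defining a subset of $D^k$. It is \emph{satisfiable} if this set is non-empty, and two $k$-formulas are \emph{disjoint} if their conjunction is unsatisfiable. Since $\wedge$ and $\exists$ distribute over $\vee$, choosing one child of each disjunction in all possible ways gives the following.

\begin{fact}\label{fact:dnf}
Every $k$-formula $\phi$ is equivalent to a disjunction of primitive $k$-formulas, each of size at most $|\phi|$.
\end{fact}

Let $\pos{\A}$ be the set of relations defined by quantifier-free $k$-formulas, for any $k$, and let $\boole{\A}$ be the set obtained when negation is also allowed. If $\A$ is JEPD, then $\boole{\A}=\pos{\A}$, because the complement of a relation is the union of the others of the same arity. In general $\boole{\A}=\pos{\A^{\pm}}$, where $\A^{\pm}$ is $\A$ together with the complements of its relations. Results about $\pos{\cdot}$ therefore include results about $\boole{\cdot}$.

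\subsection{Constraint Satisfaction}

An instance of $\CSP(\A)$ is a pair $(V,C)$, where $V$ is a set of variables and $C$ is a set of constraints $R(v_1,\dots,v_r)$ with $R\in\A$ and $v_i\in V$. Its size is $n=|V|+|C|$. A \emph{solution} is a map $V\to D$ that satisfies all the constraints. Renaming quantified variables apart gives the following.

\begin{fact}\label{fact:instance}
A primitive $k$-formula $\phi$ that contains $\bot$ is unsatisfiable. Any other primitive $k$-formula $\phi$ defines the projection onto $x_1,\dots,x_k$ of the solutions to an instance of $\CSP(\A)$. This instance can be read off from $\phi$ and has at most $k+|\phi|$ variables.
\end{fact}

Suppose that $\A$ is JEPD. An instance is \emph{complete} if it has a constraint on every $r$-tuple of variables, for every arity $r$ in $\A$. If it is also satisfiable, then it has exactly one constraint on each such tuple. Let $N(k)$ be the number of complete satisfiable instances on $x_1,\dots,x_k$. The language $\A$ has the \emph{patchwork property} if any two complete satisfiable instances that have the same constraints on their shared variables have a satisfiable union.

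\subsection{Parameterized Complexity}

Two variables are adjacent in the \emph{primal graph} if some constraint contains both. A \emph{tree decomposition} assigns a bag $X(t)\subseteq V$ to each node $t$ of a rooted tree, so that every edge lies in a bag and the bags containing any given variable form a non-empty subtree. Its \emph{width} is the largest bag size minus one, and the \emph{treewidth} $w$ is the least possible width. An optimal decomposition can be found in $2^{O(w^3)}\cdot n$ time~\cite{Bodlaender}. We assume, as usual, that decompositions have $O(n)$ nodes. The next lemma is the familiar link between treewidth and the number of variables~\cite{KV}.

\begin{lemma}\label{lem:formula}
Let $\Gamma\subseteq\pos{\A}$ be finite. There is a polynomial $\mu$ with the following property. Given an instance of $\CSP(\Gamma)$ of size $n$ and a tree decomposition with bags of size at most $k$, one can construct in $k^{O(1)}\cdot n$ time a $k$-formula over $\A$ of size at most $\mu(k)\,n$ that is satisfiable if and only if the instance is.
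\end{lemma}
\begin{proof}
Working down from the root, give every variable a name from $x_1,\dots,x_k$ when it first appears, so that the variables in each bag have different names. Assign every constraint to a bag that contains its variables. Let $\Phi_t$ be the conjunction of the definitions of the constraints assigned to $t$ and, for each child $t'$, of the formula $\Phi_{t'}$ with the names of $X(t')\setminus X(t)$ existentially quantified. By induction, $\Phi_t$ describes the assignments to $X(t)$ that extend to a solution of the constraints assigned to the subtree at $t$. Take the formula at the root.
\end{proof}

The parameter is always $w$. A problem is \emph{fpt} if one algorithm solves it in $f(w)\cdot n^{O(1)}$ time, and it is in $\mathsf{XP}$ if one algorithm solves it in $O(n^{f(w)})$ time, with $f$ computable in both cases. An algorithm \emph{with advice} also receives a string that may depend on the language, $w$ and $n$, but on nothing else. A problem has \emph{fpt circuits} if there is a constant $c$ such that, for every $w$, the instances of treewidth at most $w$ with at most $L$ bits are decided by Boolean circuits of size $O_w(L^c)$. Subscripts on $O$ list the quantities, other than the language, on which the hidden constant may depend. If the running time and the advice length of an algorithm are at most $f(w)\cdot n^{O(1)}$, for any function $f$, then the problem has fpt circuits.

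The ETH states that 3-\textsc{Sat} with $p$ variables cannot be solved in $2^{o(p)}$ time. The SETH states that for every $\gamma<1$ there is an $r$ such that $r$-\textsc{Sat} cannot be solved in $O(2^{\gamma p})$ time~\cite{IP}. The converse to our main theorem uses the following assumption.

\begin{hypothesis}
For every $c$ there is an $r$ such that, for all sufficiently large $q$, no Boolean circuit of size $q^c$ decides whether a graph on $q$ vertices has a clique of size $r$.
\end{hypothesis}

This strengthens $\mathsf{FPT}\neq\mathsf{W[1]}$ in two ways: it speaks of circuits, and it asks for hardness at all large input sizes. We use this form because the gadgets available in an arbitrary structure need not be computable, and they may exist only for a sparse set of sizes.

\section{The Main Algorithm}
\label{sec:algorithm}

Throughout this section, $\A$ is an arbitrary finite constraint language. The algorithm is governed by the following quantity.

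\begin{definition}
A \emph{packing} is a set of satisfiable, pairwise disjoint, primitive $k$-formulas. For $s\geq1$, the \emph{packing number} $\nu_k(s)$ is the largest cardinality of a packing whose members have size at most $s$. We write $\nu_k(\infty)=\sup_s\nu_k(s)$. The language $\A$ is \emph{thin} if $\nu_k(s)=O_{k,\varepsilon}(s^{\varepsilon})$ for every $k$ and every $\varepsilon>0$.
\end{definition}

The number $\nu_k(s)$ is finite, positive and non-decreasing in $s$. By Fact~\ref{fact:instance}, it depends only on which instances of $\CSP(\A)$ are satisfiable. So, unlike homogeneity or $\omega$-categoricity, thinness does not depend on the structure chosen to represent the problem.

The next lemma takes over the role of the patchwork property. It says that if a maximum packing cannot be enlarged by using somewhat longer formulas, then it supports dynamic programming.

\begin{lemma}\label{lem:plateau}
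Suppose that $\nu_k(s)=\nu_k(s+m+2)=t$, and let $\psi_1,\dots,\psi_t$ be a packing of formulas of size at most $s$. Define the \emph{trace} of a $k$-formula $\phi$ to be
\[
S(\phi)=\{\,i \mid \psi_i\wedge\phi\text{ is satisfiable}\,\}.
\]
For $1\leq h\leq k$, let $E_h$ consist of the pairs $(j,i)$ such that every primitive $k$-formula $\theta$ with $|\theta|\leq m$ and $j\in S(\theta)$ satisfies $i\in S(\exists x_h\theta)$. Then the following hold for all $k$-formulas $\phi,\phi'$ of size at most $m$.
\begin{enumerate}
\item[(a)] $S(\phi\vee\phi')=S(\phi)\cup S(\phi')$.
\item[(b)] $\phi$ is satisfiable if and only if $S(\phi)\neq\varnothing$.
\item[(c)] $S(\phi\wedge\phi')=S(\phi)\cap S(\phi')$.
\item[(d)] $S(\exists x_h\phi)=\{\,i\mid (j,i)\in E_h\text{ for some }j\in S(\phi)\,\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) is immediate and holds for formulas of any size. Equivalent formulas have the same trace, so by (a) and Fact~\ref{fact:dnf} it suffices to prove (b)--(d) for primitive $\phi$ and $\phi'$. In each case, we show that a failure would give a packing of $t+1$ formulas of size at most $s+m+2$.

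(b) If $S(\phi)\neq\varnothing$, then $\phi$ is satisfiable. If $\phi$ is satisfiable and $S(\phi)=\varnothing$, then $\phi$ can be added to the packing.

(c) The inclusion $\subseteq$ is clear. Suppose that $i\in S(\phi)\cap S(\phi')$ but $i\notin S(\phi\wedge\phi')$. Then $\psi_i\wedge\phi$ and $\psi_i\wedge\phi'$ are satisfiable and disjoint, and we can replace $\psi_i$ by these two formulas.

(d) The inclusion $\supseteq$ follows by taking $\theta=\phi$ in the definition of $E_h$. For the other inclusion, note that for all $k$-formulas $\alpha$ and $\beta$,
\begin{equation}\label{eq:swap}
\alpha\wedge\exists x_h\beta\text{ is satisfiable}
\iff
\beta\wedge\exists x_h\alpha\text{ is satisfiable}.
\end{equation}
Indeed, both sides say that some tuple satisfying $\alpha$ agrees outside coordinate $h$ with some tuple satisfying $\beta$.

Let $i\in S(\exists x_h\phi)$. By~\eqref{eq:swap}, the formula $\chi=\phi\wedge\exists x_h\psi_i$ is satisfiable, and its size is at most $s+m+2$. Suppose that $(j,i)\notin E_h$ for every $j\in S(\phi)$. For each such $j$, choose a primitive $\theta_j$ of size at most $m$ with $j\in S(\theta_j)$ and $i\notin S(\exists x_h\theta_j)$. Put
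\[
\psi_j'=
\begin{cases}
\psi_j\wedge\theta_j & \text{if } j\in S(\phi),\\
\psi_j & \text{otherwise.}
\end{cases}
\]
The formulas $\psi'_1,\dots,\psi'_t$ form a packing and have size at most $s+m+1$. If $j\notin S(\phi)$, then $\psi'_j$ is disjoint from $\phi$ and hence from $\chi$. If $j\in S(\phi)$, then $\theta_j$ is disjoint from $\exists x_h\psi_i$ by~\eqref{eq:swap}, so again $\psi'_j$ is disjoint from $\chi$. Thus $\chi$ can be added to this packing.
\end{proof}

For thin languages, the hypothesis of Lemma~\ref{lem:plateau} can always be met with a small value of $t$.

\begin{lemma}\label{lem:exists}
Let $\A$ be thin, let $k,m\geq1$, and put $s_j=1+j(m+2)$ for $j\geq0$. There is a $j$ with $\nu_k(s_j)=\nu_k(s_{j+1})$. For the least such $j$, we have $\nu_k(s_j)=O_{k,\varepsilon}(m^{\varepsilon})$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Fix $0<\eta<1$ and a constant $C$ with $\nu_k(s)\leq Cs^{\eta}$ for all $s$. Suppose that $\nu_k(s_0)<\dots<\nu_k(s_j)=t$. Then $t\geq j+1$, so $s_j\leq t(m+2)$ and $t\leq C\,t^{\eta}(m+2)^{\eta}$. Hence
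\[
j+1\leq t\leq \bigl(C(m+2)^{\eta}\bigr)^{1/(1-\eta)}.
\]
The initial strictly increasing run therefore ends, and its last value satisfies this bound. Choose $\eta$ with $\eta/(1-\eta)\leq\varepsilon$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\A$ be a finite constraint language and let $\Gamma\subseteq\pos{\A}$ be finite.
\begin{enumerate}
\item If $\A$ is thin, then $\CSP(\Gamma)$ has an algorithm with advice that, for every $\varepsilon>0$, takes $O_{w,\varepsilon}(n^{1+\varepsilon})$ time and uses $O_{w,\varepsilon}(n^{\varepsilon})$ bits of advice. If $\CSP(\A)$ is decidable, then the advice is computable from $w$ and $n$.
\item If $\nu_k(\infty)$ is finite for every $k$, then $\CSP(\Gamma)$ is solvable in $O_w(n)$ time with advice that depends only on $w$.
\item If $\nu_k(\infty)$ is finite and computable from $k$, and $\CSP(\A)$ is decidable, then $\CSP(\Gamma)$ is fpt. More precisely, it is solvable without advice in $f(w)\cdot n$ time for a computable function $f$.
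\end{enumerate}
\end{theorem}
\begin{proof}
Compute an optimal tree decomposition and put $k=w+1$. Lemma~\ref{lem:formula} turns the instance into a $k$-formula $\Phi$ of size at most $m=\mu(k)\,n$.

For the first statement, take the size $s=s_j$ given by Lemma~\ref{lem:exists} and fix a packing of $t=\nu_k(s)$ formulas of size at most $s$. The advice is a table that lists $t$, the traces of $\top$, $\bot$ and all atoms, and the relations $E_1,\dots,E_k$ from Lemma~\ref{lem:plateau}. It has $k^{O(1)}t^2$ bits. The algorithm computes the traces of all subformulas of $\Phi$, from the leaves upwards. It looks up the leaves in the table, and it uses rules (a), (c) and (d) at the other nodes. It accepts if $S(\Phi)\neq\varnothing$, which is correct by rule (b). Each node costs $O_k(t^2)$ time, so the stated bounds follow from Lemma~\ref{lem:exists}. If $\CSP(\A)$ is decidable, then so is satisfiability of primitive formulas. In that case $s$, the packing and the table can all be found by exhaustive search.

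For the second statement, fix a packing $\psi_1,\dots,\psi_t$ with $t=\nu_k(\infty)$, and let $s$ bound the sizes of its members. Lemma~\ref{lem:plateau} now applies for every $m$, and we may assume that $m\geq s$. Since $S(\psi_j)=\{j\}$, rule (d) applied to $\psi_j$ gives
\begin{equation}\label{eq:stable}
E_h=\{\,(j,i)\mid \psi_i\wedge\exists x_h\psi_j\text{ is satisfiable}\,\}.
\end{equation}
The table is therefore independent of $m$, and the algorithm takes $O_w(n)$ time.

For the third statement, compute $t=\nu_k(\infty)$ and enumerate the sets of $t$ primitive $k$-formulas until a packing is found. By~\eqref{eq:stable}, finitely many satisfiability tests then produce the table. This procedure has only $k$ as its input and always halts, so its running time is a computable function of $w$.
\end{proof}

We next recover the theorem of Dabrowski et al.\ from the third statement. Their time bound is $\tau(w+1)^2\cdot w^{O(1)}\cdot n$, where $\tau(k)\geq N(k)$ is the time needed to enumerate certificates on $k$ variables. We record that the square is easily removed, because the resulting bound will turn out to be optimal.

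\begin{corollary}\label{cor:patchwork}
Let $\A$ be a finite JEPD language with the patchwork property, and let $\Gamma\subseteq\boole{\A}$ be finite. Then $\nu_k(\infty)=N(k)$. If $\CSP(\A)$ is decidable, then $\CSP(\Gamma)$ is fpt. If $\CSP(\A)$ is solvable in polynomial time, then $\CSP(\Gamma)$ is solvable in $N(w+1)\cdot(w+1)^{O(1)}\cdot n$ time, given a tree decomposition of width $w$.
\end{corollary}
\begin{proof}
Read as conjunctions, the complete satisfiable instances on $x_1,\dots,x_k$ form a packing. Conversely, consider any packing. For each member, take a solution to its instance (Fact~\ref{fact:instance}) and form the complete instance of all constraints that this solution satisfies. Suppose that two of these complete instances agree on $x_1,\dots,x_k$. After their other variables are renamed apart, their union is satisfiable by the patchwork property, so the two members are not disjoint. Hence $\nu_k(\infty)=N(k)$. This number is computable when $\CSP(\A)$ is decidable, so Theorem~\ref{thm:main} applies.

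Now let $\CSP(\A)$ be solvable in polynomial time, and put $k=w+1$. List the complete satisfiable instances $\psi_1,\dots,\psi_{N(k)}$ by choosing one constraint at a time and discarding unsatisfiable partial choices. Every surviving choice can be completed, so this takes $N(k)\cdot k^{O(1)}$ time. The trace of an atom consists of the instances that contain it. By~\eqref{eq:stable} and the patchwork property, $(j,i)\in E_h$ if and only if $\psi_i$ and $\psi_j$ have the same constraints on the variables other than $x_h$. Thus $E_h$ is an equivalence relation whose classes can be found by sorting. Each node of $\Phi$ then costs $N(k)\cdot k^{O(1)}$ time.
\end{proof}

\section{Tight Lower Bounds}
\label{sec:lower}

We first show that thinness cannot be weakened, and then turn to the dependence on $w$. We need a converse to Lemma~\ref{lem:formula}, in which one finite language simulates all formulas and the width grows by only an additive constant. The construction is a version of Tseitin's encoding~\cite{Tseitin}.

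\begin{lemma}\label{lem:switch}
Let $\A$ be a finite constraint language with $\nu_k(\infty)\geq2$ for some $k$. There are a finite language $\Gamma_{\A}\subseteq\pos{\A}$ and a constant $c_{\A}$ with the following property. Given $K$ and a $K$-formula $\Phi$, one can construct, in time polynomial in $K+|\Phi|$, an instance of $\CSP(\Gamma_{\A})$ that is satisfiable if and only if $\Phi$ is, together with a tree decomposition whose bags have size at most $K+c_{\A}$.
\end{lemma}
\begin{proof}
Take two disjoint satisfiable primitive formulas, rename their quantified variables apart, and delete the quantifiers. This gives two disjoint, non-empty relations $\On,\Off\in\pos{\A}$ on a common tuple of $\ell$ variables. Let $\Gamma_{\A}$ consist of
\[
\On(\bar u),\qquad \Off(\bar u),\qquad
\Off(\bar u)\vee\On(\bar u')\vee\On(\bar u''),\qquad
\Off(\bar u)\vee R(\bar y)\quad(R\in\A).
\]

Give each quantifier of $\Phi$ a variable of its own, and let $\Phi'$ be the result of ignoring the quantifiers. Then $\Phi'$ is satisfiable if and only if $\Phi$ is. For each node $v$ in the parse tree of $\Phi$, add a fresh $\ell$-tuple of variables $\bar u_v$. Impose the following constraints:
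\begin{itemize}
\item $\On(\bar u_v)$ if $v$ is the root;
\item $\Off(\bar u_v)\vee R(\bar y)$ if $v$ is the atom $R(\bar y)$ of $\Phi'$, and $\Off(\bar u_v)$ if $v$ is $\bot$;
\item $\Off(\bar u_v)\vee\On(\bar u_{v'})\vee\On(\bar u_{v''})$ if $v$ is a disjunction with children $v'$ and $v''$;
\item $\Off(\bar u_v)\vee\On(\bar u_{v'})\vee\On(\bar u_{v'})$ for each child $v'$ of $v$, if $v$ is a conjunction or a quantifier.
\end{itemize}
Given an assignment that satisfies $\Phi'$, choose $\bar u_v$ from $\On$ if the subformula of $\Phi'$ at $v$ is true, and from $\Off$ otherwise. This gives a solution. Conversely, $\On$ and $\Off$ are disjoint, so induction from the leaves shows that in any solution $\On(\bar u_v)$ implies the subformula at $v$. In particular, $\Phi'$ holds.

Use the parse tree as the decomposition. The bag of $v$ contains the $K$ variables for which $x_1,\dots,x_K$ stand at $v$, together with the tuples of $v$ and its children. Hence we can take $c_{\A}=3\ell$.
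\end{proof}

\begin{theorem}\label{thm:converse}
Assume the Clique Hypothesis. If a finite constraint language $\A$ is not thin, then $\CSP(\Gamma_{\A})$ does not have fpt circuits.
\end{theorem}
\begin{proof}
There are $k$ and $\varepsilon>0$ such that $\nu_k(s)\geq s^{\varepsilon}$ for infinitely many $s$. In particular, $\Gamma_{\A}$ is defined. Taking $q=\lceil s^{\varepsilon}\rceil$, we obtain infinitely many $q$ for which there is a packing $\phi_1,\dots,\phi_q$ of $k$-formulas of size at most $q^{1/\varepsilon}$. Fix such a $q$ and an integer $r\geq2$. Split $rk$ variables into blocks $\bar y_1,\dots,\bar y_r$ of length $k$. For a graph $G$ on $\{1,\dots,q\}$, define the $rk$-formula
\[
\Phi_G=\bigwedge_{1\leq i<j\leq r}\ \bigvee_{(a,b)\,:\,ab\in E(G)}
\bigl(\phi_a(\bar y_i)\wedge\phi_b(\bar y_j)\bigr).
\]
If $a_1,\dots,a_r$ is a clique, then we satisfy $\Phi_G$ by letting each $\bar y_i$ satisfy $\phi_{a_i}$. Conversely, in a satisfying assignment each block $\bar y_i$ satisfies exactly one member $\phi_{a_i}$ of the packing, and the vertices $a_1,\dots,a_r$ are pairwise adjacent.

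The formula has size $O(r^2q^{2+1/\varepsilon})$. Lemma~\ref{lem:switch} converts it into an instance of treewidth less than $rk+c_{\A}$. With the packing hard-wired, this instance is computed from $G$ by a circuit of size $O_r(q^{c_1})$, where $c_1$ does not depend on $r$. Suppose that $\CSP(\Gamma_{\A})$ has fpt circuits. Composing the circuits, we detect cliques of size $r$ with $O_r(q^{c_2})$ gates, where $c_2$ again does not depend on $r$. So for every $r$ there are infinitely many $q$ for which $q^{c_2+1}$ gates suffice. This contradicts the Clique Hypothesis.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Under the Clique Hypothesis, the following are equivalent for every finite constraint language $\A$.
\begin{enumerate}
\item $\A$ is thin.
\item For every finite $\Gamma\subseteq\pos{\A}$, $\CSP(\Gamma)$ is solvable in $n^{1+o(1)}$ time with $n^{o(1)}$ bits of advice for each fixed $w$.
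\item For every finite $\Gamma\subseteq\pos{\A}$, $\CSP(\Gamma)$ has fpt circuits.
\end{enumerate}
\end{corollary}

If, for some fixed $k$, a packing of any cardinality $q$ can be constructed in time polynomial in $q$, then the same reduction proves ordinary $\mathsf{W[1]}$-hardness. An example is the successor relation on $\mathbb{Z}$, where $x_2=x_1+a$ has a primitive $3$-formula of size $O(a)$. Hardness results for such metric temporal constraints are already known~\cite{DJOOdtp}.

We continue with the bound in Corollary~\ref{cor:patchwork}. The idea is to encode almost $\log N(k)$ independent bits in $k$ variables, without knowing anything about the complete instances except their number. For this we use a deterministic version of an argument of Alon et al.~\cite{ADMPT} on linear hashing.

\begin{lemma}\label{lem:hash}
Let $b\geq1$, and let $P\subseteq\F_2^M$ satisfy $|P|\geq b2^b$. A linear map $H:\F_2^M\to\F_2^b$ with $H(P)=\F_2^b$ can be computed from $P$ in time polynomial in $|P|$ and $M$.
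\end{lemma}
\begin{proof}
We lower the dimension by one, $M-b$ times. Let $Q\subseteq\F_2^j$ be the current image of $P$, let $Z$ be its complement, and put $\gamma=|Z|/2^j$. Factoring out a non-zero vector $v$ identifies each $z$ with $z+v$. A point of the quotient is missed by the new image exactly when both of its preimages lie in $Z$. On average over $v$, the fraction of missed points is
\[
\frac{|Z|(|Z|-1)}{2^j(2^j-1)}\leq\gamma^2 .
\]
A best $v$ is one that identifies the fewest pairs in $Q$. Fewer than $|Q|^2$ vectors identify any such pair, so a best $v$ is found by trying at most $|Q|^2$ vectors. At the end, the fraction of missed points is at most
\[
\bigl(1-|P|/2^M\bigr)^{2^{M-b}}\leq e^{-|P|/2^b}\leq e^{-b}<2^{-b},
\]
so no point is missed.
\end{proof}

We also use Shearer's inequality~\cite{CGFS}. It states that if $P$ is a finite set of vectors and every coordinate belongs to at least $a$ of the coordinate sets $J_1,\dots,J_r$, then $|P|^a$ is at most the product of the sizes of the projections of $P$ onto $J_1,\dots,J_r$. We apply it in the way that is familiar from counting hereditary classes~\cite{BT}.

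\begin{theorem}\label{thm:seth}
Let $\A$ be a finite JEPD language with the patchwork property. Suppose that $\CSP(\A)$ is solvable in polynomial time and that $N(k_0)\geq2$ for some $k_0$. Unless the SETH fails, there is no $\varepsilon>0$ such that $\CSP(\Gamma_{\A})$ is solvable in $N(w+1)^{1-\varepsilon}\cdot n^{O(1)}$ time, given a tree decomposition of width $w$.
\end{theorem}
\begin{proof}
Let $d$ be the largest arity in $\A$. There are $M=O(k^d)$ atoms on $x_1,\dots,x_k$. Let $P_k\subseteq\F_2^M$ be the set of vectors of truth values that these atoms take on tuples in $D^k$. Then $|P_k|=N(k)$, and $P_k$ can be listed in $N(k)\cdot k^{O(1)}$ time as in Corollary~\ref{cor:patchwork}.

Put $g(k)=\log N(k)$. This function is non-decreasing, and concatenating tuples shows that $g(k)\geq\lfloor k/k_0\rfloor$. An atom on $k+1$ variables avoids at least $k+1-d$ of them, and the projection of $P_{k+1}$ onto the atoms that avoid a given variable is a copy of $P_k$. Shearer's inequality gives $(k+1-d)\,g(k+1)\leq(k+1)\,g(k)$ for $k\geq d$, and so
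\begin{equation}\label{eq:smooth}
g(k+1)=(1+o(1))\,g(k).
\end{equation}

Suppose that the algorithm exists, with $\varepsilon<1$. Let $F$ be an $r$-CNF formula with $p$ variables, where $p$ is large. Let $0<\delta\leq1/2$ be a constant, and let $k$ be least with $g(k)\geq\delta p$. Then $k=O(p)$, and by~\eqref{eq:smooth} both $g(k)$ and $g(k+c_{\A})$ are $(\delta+o(1))p$. The number $b=\lfloor g(k)-\log g(k)\rfloor$ is also $(\delta+o(1))p$, and it satisfies $b2^b\leq N(k)$. Lemma~\ref{lem:hash} gives a linear map $H$ with $H(P_k)=\F_2^b$. Finding $k$ and $H$ takes $N(k)^{O(1)}p^{O(1)}$ time. We fix $\delta$, independently of $r$, so that this is $O(2^{p/2})$.

Each coordinate of $H$ is a parity of at most $M$ atoms. Such a parity and its negation have formulas of size $O(M^2)$ with negations only on atoms. Since $\A$ is JEPD, they can be written as quantifier-free $k$-formulas of size $O(M^2)$. Substitute these formulas for the literals of the first $b$ variables of $F$. For each of the $2^{p-b}$ assignments to the other variables, substitute $\top$ and $\bot$ for their literals accordingly. As $H(P_k)=\F_2^b$, the formula $F$ is satisfiable if and only if one of the resulting $k$-formulas is.

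These $k$-formulas have size polynomial in $p$. Using Lemma~\ref{lem:switch} and the assumed algorithm, we test all of them in time
\[
2^{p-b}\cdot N(k+c_{\A})^{1-\varepsilon}\cdot p^{O_r(1)}=2^{(1-\varepsilon\delta+o(1))p}.
\]
The saving $\varepsilon\delta$ does not depend on $r$, so the SETH fails.
\end{proof}

The language $\Gamma_{\A}$ may have relations of large arity, so Theorem~\ref{thm:seth} does not cover calculi that allow only unions of basic binary relations. For RCC5 and RCC8, Dabrowski et al.~\cite[Corollary~7]{DJOO} obtain $2^{O(w^2)}\cdot n$ time and ask whether this can be improved. We answer this with a direct reduction.

The variables of these calculi range over non-empty regular closed regions. We write $x<y$ if $x$ is a proper part of $y$, and $x\sim y$ if $x<y$ or $y<x$. We write $x\parallel y$ if neither region is contained in the other, and $\mathsf{DR}(x,y)$ if their interiors are disjoint. All four relations are unions of basic relations in both calculi. The gadget below uses the forcing of edge orientations in comparability graphs~\cite{Gallai}.

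\begin{theorem}\label{thm:rcc}
Unless the ETH fails, neither RCC5 nor RCC8, with unions of basic relations as constraints, is solvable in $2^{o(w^2)}\cdot n^{O(1)}$ time.
\end{theorem}
\begin{proof}
Consider a CNF formula with $p$ variables and exactly three literals in each clause. Create $m=O(\sqrt p)$ CSP variables, called \emph{hubs}, and give every Boolean variable its own pair of distinct hubs. For each clause, create fresh variables $a_i,c_i,d_i,z_i$ for $i\in\{1,2,3\}$, with indices read modulo $3$, and impose
\[
a_i\sim a_{i+1},\qquad a_{i+1}\sim c_i,\qquad c_i\sim d_i,\qquad
a_i\parallel c_i,\qquad a_{i+1}\parallel d_i .
\]
Let $x,y$ be the hubs of the $i$-th literal. If the literal is positive, add $z_i<x$, $z_i<c_i$ and $d_i<y$. If it is negative, add $x<c_i$ and $\mathsf{DR}(d_i,y)$. Deleting the hubs leaves components with at most $12$ variables, so $w\leq m+11=O(\sqrt p)$. It remains to show that the instance is satisfiable if and only if the formula is.

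Given a solution, make a Boolean variable false exactly when its hubs satisfy $\mathsf{DR}$. In each clause there is an $i$ with $a_i<a_{i+1}$, because $<$ is acyclic. Then $a_i\parallel c_i$ forces $c_i<a_{i+1}$, and $a_{i+1}\parallel d_i$ forces $c_i<d_i$. If the $i$-th literal is positive, then $z_i$ is a part of both $x$ and $y$. If it is negative, then $x<d_i$ and hence $\mathsf{DR}(x,y)$. In both cases the literal is true.

Conversely, take a satisfying assignment. Rotate the indices in each clause so that the first literal is true. Form a digraph that has an arc $u\to v$ for each constraint $u<v$ and, for each clause, the arcs
\begin{gather*}
a_1\to a_3,\quad a_3\to a_2,\quad a_1\to a_2,\quad c_1\to a_2,\quad c_1\to d_1,\\
a_3\to c_2,\quad d_2\to c_2,\quad a_1\to c_3,\quad d_3\to c_3 .
\end{gather*}
The vertices $a_2,c_2,c_3$ are sinks, and so is $d_1$ when the first literal is negative. A path that leaves a hub enters the vertex $c_i$ of a negative literal, so it never reaches a hub again. There is no cycle inside a clause gadget, so the digraph is acyclic.

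Let $\dn v$ be the set of vertices from which $v$ is reachable, including $v$. Choose pairwise disjoint closed discs in the plane, one for each vertex, and assign to $v$ the union of the discs of $\dn v$. All constraints $<$ and $\sim$ hold. A constraint $u\parallel v$ holds if neither vertex is reachable from the other, and $\mathsf{DR}(u,v)$ holds if $\dn u\cap\dn v=\varnothing$.

Consider the six $\parallel$ constraints of a clause. The vertices $a_1$ and $d_3$ are sources, $a_2$ and $c_2$ are sinks, and $\dn a_3=\{a_1,a_3\}$. From $a_1$ one reaches only $a_3,a_2,c_2,c_3$, and from $a_3$ only $a_2,c_2$. This settles all of them except $a_2\parallel d_1$. If the first literal is negative, then $a_2$ and $d_1$ are both sinks. If it is positive, then $a_2$ is a sink with $\dn a_2=\{a_1,a_2,a_3,c_1,z_1\}$.

Finally, consider the constraint $\mathsf{DR}(d_i,y)$ of a negative literal. The vertices $c_i$ and $d_i$ reach no hub. If $i\neq1$, then $\dn d_i=\{d_i\}$ and we are done. If $i=1$, then $\dn d_1=\{d_1,c_1\}\cup\dn x$, and $x,y$ are the hubs of a false variable. The only vertices that reach two hubs are the vertices $z_1$ of clauses whose first literal is positive, and the hubs they reach are the pair of a true variable. Hence $\dn x\cap\dn y=\varnothing$, and the constraint holds.
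\end{proof}

\section{Applications Based on \texorpdfstring{$\omega$}{omega}-categoricity}
\label{sec:omega}

We now settle the question of whether $\omega$-categorical CSPs are fpt. The answer is yes if advice is allowed or if the structure is given effectively, and no in general.

\subsection{Algorithms}

\begin{corollary}\label{cor:omega}
Let $\A$ be an $\omega$-categorical finite constraint language, and let $\Gamma\subseteq\pos{\A}$ be finite. Then $\CSP(\Gamma)$ is solvable in $O_w(n)$ time with advice that depends only on $w$. If equivalence of primitive formulas in $\A$ is decidable, and in particular if the first-order theory of $\A$ is decidable, then $\CSP(\Gamma)$ is solvable without advice in $f(w)\cdot n$ time for a computable $f$.
\end{corollary}
\begin{proof}
Every $k$-formula defines a union of orbits of $k$-tuples. Hence $\nu_k(\infty)$ is at most the number of these orbits, and the second statement of Theorem~\ref{thm:main} applies.

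Suppose that equivalence is decidable. Comparison with $\bot$ decides $\CSP(\A)$. To compute $\nu_k(\infty)$, start with a list containing $\top$, $\bot$ and the atoms. Repeatedly apply $\wedge$ and the quantifiers $\exists x_h$ to listed formulas, and add any result that is not equivalent to a listed formula. There are only finitely many unions of orbits, so eventually nothing more can be added. By structural induction, every primitive $k$-formula is then equivalent to a listed one. A largest packing within the list has cardinality $\nu_k(\infty)$, and the third statement of Theorem~\ref{thm:main} applies.
\end{proof}

A finite language that is first-order definable in an $\omega$-categorical structure with a decidable theory has both of these properties itself. Its CSP is therefore fpt. This applies to every finite language definable in the countable atomless Boolean algebra, and to every finite language definable in the countably infinite vector space over a finite field.

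\subsection{A Counterexample}

In Corollary~\ref{cor:omega}, decidability of equivalence cannot be replaced by decidability of the CSP. The proof combines two known techniques. One is the encoding of arbitrary information into $\omega$-categorical CSPs, as in Bodirsky \& Grohe~\cite{BG} and Gillibert et al.~\cite{GJKMP}. The other is diagonalisation with a separate parameter value for each machine, as used in parameterized complexity~\cite{DF}.

\begin{theorem}\label{thm:counter}
There is an $\omega$-categorical structure $\A$ with three binary relations such that $\CSP(\A)$ is in $\mathsf{XP}$, but no algorithm without advice solves it in $f(w)\cdot n^{O(1)}$ time, for any function $f$.
\end{theorem}
\begin{proof}
We use the signature $\{U,F,L\}$ and view instances as finite structures, so that solutions are homomorphisms. For $e\geq2$, an \emph{$e$-marker} in a structure $X$ is a tuple $(a_1,\dots,a_e)$ such that $U(a_i,a_j)$ holds for all $i\neq j$, and $F(a_1,a_2),\dots,F(a_{e-1},a_e),F(a_e,a_1)$ hold. Let $G_e(X)$ be the digraph on the $e$-markers that has an arc from $\bar a$ to $\bar b$ when $L(a_i,b_j)$ holds for all $i,j$.

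Given bounds $\ell_e\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal K$ be the class of finite structures $X$ in which $U$ is irreflexive and each $G_e(X)$ is acyclic and has no directed path on $\ell_e$ vertices. Loops count as cycles.

\begin{claim}
For any choice of the bounds, there is an $\omega$-categorical structure $\A$ whose satisfiable instances are exactly the members of $\mathcal K$.
\end{claim}

Let $\mathcal K^*$ consist of all expansions of members $X$ of $\mathcal K$ by the following data.
\begin{itemize}
\item For each $e$ with $\ell_e=\infty$, a strict linear order on the $e$-markers that contains the arcs of $G_e(X)$. It is stored as a $2e$-ary relation.
\item For each $e$ with $\ell_e<\infty$, a colouring of the $e$-markers with $1,\dots,\ell_e-1$ that strictly increases along arcs. It is stored as $\ell_e-1$ relations of arity $e$.
\end{itemize}
A finite structure with irreflexive $U$ admits such data if and only if it lies in $\mathcal K$. The class $\mathcal K^*$ is closed under substructures. An $e$-marker has $e$ distinct entries, so there are only finitely many members of $\mathcal K^*$ on any given finite set.

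To amalgamate two members of $\mathcal K^*$ that agree on their intersection, take the union of their relations $U$, $F$ and $L$. The entries of a marker form a clique in the primal graph, and so do the entries of two markers joined by an arc. Every marker and every arc of the union therefore comes from one of the two members. The colourings agree on the common markers and can be combined. The linear orders agree on the common markers and have a common linear extension. This gives an amalgam in $\mathcal K^*$.

Fra\"iss\'e's Theorem yields a countable homogeneous structure whose finite substructures are, up to isomorphism, the members of $\mathcal K^*$. It has finitely many orbits of $k$-tuples for each $k$, so its $\{U,F,L\}$-reduct $\A$ is $\omega$-categorical. Every member of $\mathcal K$ embeds into $\A$. Conversely, if a finite structure $X$ maps to $\A$, then it maps to some $Y\in\mathcal K$. Then $U$ is irreflexive in $X$, and the map induces homomorphisms $G_e(X)\to G_e(Y)$. As $G_e(Y)$ is acyclic, so is $G_e(X)$, and directed paths are mapped injectively. Thus $X\in\mathcal K$, which proves the claim.

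\medskip

We now choose the bounds. Let $P_{e,m}$ consist of $m$ disjoint $e$-markers, with an arc from each to the next, and with no tuples beyond those required for this. Its treewidth is at most $2e-1$. Its only markers are the cyclic shifts of the given ones, so
\begin{equation}\label{eq:path}
P_{e,m}\in\mathcal K\iff m<\ell_e .
\end{equation}
Let $M_2,M_3,\dots$ be a standard enumeration of Turing machines in which each machine occurs infinitely often. Let $\ell_e$ be the least $m\geq2$ such that $M_e$ accepts $P_{e,m}$ within $m^e$ steps, and let $\ell_e=\infty$ if there is no such $m$.

\begin{claim}
$\CSP(\A)$ is in $\mathsf{XP}$.
\end{claim}

Reject an instance $X$ if $U$ has a loop. Otherwise, each $e$-marker is a clique on $e$ variables, so only $e\leq w+1$ matters. For each such $e$, construct $G_e(X)$, which has at most $n^e$ vertices, and reject if it has a cycle. Let $m\leq n^e$ be the number of vertices on a longest path. To decide whether $\ell_e\leq m$, run $M_e$ on $P_{e,j}$ for $j^e$ steps, for each $j\in\{2,\dots,m\}$. All of this takes $n^{O(w^2+1)}$ time.

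\begin{claim}
No machine decides $\CSP(\A)$ in $f(w)\cdot n^{O(1)}$ time.
\end{claim}

Suppose that $M$ does. There is a constant $c$ such that, for every $e$, the machine $M$ takes $O_e(m^c)$ steps on $P_{e,m}$. Choose $e>c$ with $M_e=M$. If $\ell_e$ is finite, then $M$ accepts $P_{e,\ell_e}$, which is unsatisfiable by~\eqref{eq:path}. If $\ell_e=\infty$, then every $P_{e,m}$ is satisfiable. For large $m$, the machine $M$ then accepts $P_{e,m}$ within $m^e$ steps, so $\ell_e$ is finite after all. Both cases are contradictory.
\end{proof}

Every $\omega$-categorical structure has the same CSP as an $\omega$-categorical model-complete core~\cite{Bodirsky}. For the structure above this core is infinite, since finite-domain CSPs are fpt. Hence the fpt theorem for homogenisable model-complete cores in~\cite[Section~6.2]{DJOO} becomes false if homogenisability is simply omitted.

\section{Beyond \texorpdfstring{$\omega$}{omega}-categoricity}
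\label{sec:beyond}

All the thin languages that we have met so far have bounded packing numbers. We now show that thinness is a strictly weaker condition.

Let $\B$ be the structure whose elements are the triples $x=(I_x,p_x,q_x)$, where $I_x$ is a closed rational interval of positive length and $0\leq p_x\leq q_x$ are integers. We call $p_x$ and $q_x$ the \emph{labels} of $x$. The relations are
\begin{align*}
\mathrm{Split}(x,y,z)&\iff I_y\cup I_z\subseteq I_x,\ \ I_y\cap I_z=\varnothing\ \text{ and }\ p_x>\min(p_y,p_z),\\
\mathrm{Step}(x,y)&\iff q_x\leq q_y+1,\\
\mathrm{Zero}(x)&\iff q_x=0 .
\end{align*}
An instance can force arbitrarily large labels, but it needs exponentially many variables to do so.

\begin{proposition}\label{prop:example}
The structure $\B$ is thin, and $\nu_3(\infty)=\infty$. Consequently, $\CSP(\B)$ is not the CSP of any $\omega$-categorical structure. Moreover, $\CSP(\Gamma)$ is fpt for every finite $\Gamma\subseteq\pos{\B}$.
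\end{proposition}
\begin{proof}
Put $\alpha_0(x)=\top$ and $\beta_0(x)=\mathrm{Zero}(x)$, and let
\begin{align*}
\alpha_{j+1}(x)&=\exists y\,\exists z\,\bigl(\mathrm{Split}(x,y,z)\wedge\alpha_j(y)\wedge\alpha_j(z)\bigr),\\
\beta_{j+1}(x)&=\exists y\,\bigl(\mathrm{Step}(x,y)\wedge\beta_j(y)\bigr).
\end{align*}
By reusing variables, these can be written as primitive $3$-formulas. The formula $\alpha_j$ defines $p_x\geq j$, and $\beta_j$ defines $q_x\leq j$. So $\alpha_j\wedge\beta_j$ defines $p_x=q_x=j$, and $\nu_3(\infty)=\infty$. Packing numbers depend only on the CSP, and they are bounded for $\omega$-categorical structures. Hence no such structure has the same CSP as $\B$.

We next show that a satisfiable instance of $\CSP(\B)$ with $m$ variables has a solution with labels at most $\lambda=\lfloor\log m\rfloor$. Start from any solution and keep its intervals. By recursion on the inclusion of these intervals, let $p'_x$ be the maximum of $1+\min(p'_y,p'_z)$ over all constraints $\mathrm{Split}(x,y,z)$, and let $p'_x=0$ if there is no such constraint. By induction, $p'_x\leq p_x$. Also by induction, at least $2^{p'_x}$ variables $v$ satisfy $I_v\subseteq I_x$. Indeed, a constraint that attains the maximum provides two disjoint subintervals of $I_x$, each containing the intervals of at least $2^{p'_x-1}$ variables. Hence $p'_x\leq\lambda$. Put $q'_x=\min(q_x,\lambda)$. Then $p'_x\leq q'_x$, and all constraints hold with the new labels.

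By Facts~\ref{fact:dnf} and~\ref{fact:instance}, a $k$-formula of size at most $s$ is therefore satisfiable in $\B$ if and only if it is satisfiable in the substructure $\B_\lambda$ of elements with labels at most $\lambda=\lfloor\log(k+s)\rfloor$. Put two $k$-tuples of $\B_\lambda$ in the same class if they have the same labels and their endpoints are ordered in the same way. There are at most
\[
t=\bigl(2k(\lambda+1)\bigr)^{2k}
\]
classes. Order-preserving bijections of $\mathbb{Q}$ act as automorphisms of $\B$ and of $\B_\lambda$, and they act transitively on each class. Two disjoint formulas cannot meet the same class, so $\nu_k(s)\leq t$ and $\B$ is thin.

Finally, let $\Phi$ be the formula from Lemma~\ref{lem:formula}, and take $s=|\Phi|$. Over $\B_\lambda$, each subformula defines a union of classes. These unions can be computed from the leaves upwards in $t^{O(1)}$ time per node. For $\exists x_h$, we take the classes that agree outside coordinate $h$ with a class of the child. Since $(\log n)^{O(k)}\leq f(k)\cdot n$ for a computable $f$, this is an fpt algorithm.
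\end{proof}

The example can be adapted to allow negation. Let $\mathbf{G}$ be the disjoint union of one copy of each finite structure in the signature of $\B$, and let $\mathbf{C}$ be the direct product $\B\times\mathbf{G}$. An instance of $\CSP(\mathbf{C}^{\pm})$ is satisfiable if and only if its positive constraints are satisfiable in $\B$ and no atom occurs with both signs. For sufficiency, use an embedding of the positive part into $\mathbf{G}$ as the second coordinate. In particular, $\mathbf{C}^{\pm}$ also has $\nu_3(\infty)=\infty$.

Now take a packing over $\mathbf{C}^{\pm}$, choose a satisfying tuple for each member, and group the members by the truth values of the atoms on these tuples. Within a group, no conjunction of two members contains an atom with both signs, once quantified variables are renamed apart. The members of a group thus form a packing over $\B$ when their negative constraints are replaced by $\top$. The number of groups is bounded in terms of $k$, so $\mathbf{C}^{\pm}$ is thin, and the first statement of Theorem~\ref{thm:main} applies to every finite subset of $\boole{\mathbf{C}}$.

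\section{Discussion and Future Research}

Patchwork and $\omega$-categoricity both bound the packing numbers by a function of $k$ alone. What dynamic programming needs is less, namely that these numbers grow more slowly than every power of the formula size. Under the Clique Hypothesis nothing weaker suffices, and there is no middle ground: if all finite languages in $\pos{\A}$ have fpt circuits, then all of them are solvable in almost linear time with advice.

Corollary~\ref{cor:dichotomy} classifies the sets of basic relations $\A$. It does not classify individual languages $\Gamma$. For instance, the successor relation on $\mathbb{Z}$ is not thin, but its own CSP is solvable in polynomial time. It would be interesting to know which natural NP-hard languages are fpt without being thin.

The dichotomy is also non-uniform. Theorem~\ref{thm:counter} shows that thinness, even with bounded packing numbers and a decidable CSP, does not guarantee a uniform fpt algorithm. We have given a uniform criterion for bounded packing numbers, and one uniform example with unbounded ones. A natural next step is to find general conditions under which the table of Lemma~\ref{lem:plateau} can be built within fpt time.

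Finally, one may ask for a similar description of $\mathsf{XP}$. Polynomially bounded packing numbers are the obvious candidate. Our argument does not reach this case, because a function that grows linearly need not be constant on any long interval.

\begin{thebibliography}{99}

\bibitem{AF}
K.~Abrahamson and M.~R. Fellows.
Finite automata, bounded treewidth and well-quasiordering.
In \emph{Graph Structure Theory}, Contemp. Math. 147, AMS, 1993.

\bibitem{ADMPT}
N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank and G.~Tardos.
Linear hash functions.
\emph{J. ACM} 46(5), 1999.

\bibitem{Birget}
J.-C. Birget.
Intersection and union of regular languages and state complexity.
\emph{Inform. Process. Lett.} 43(4), 1992.

\bibitem{Bodirsky}
M.~Bodirsky.
Cores of countably categorical structures.
\emph{Log. Methods Comput. Sci.} 3(1), 2007.

\bibitem{BD}
M.~Bodirsky and V.~Dalmau.
Datalog and constraint satisfaction with infinite templates.
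\emph{J. Comput. System Sci.} 79(1), 2013.

\bibitem{BG}
M.~Bodirsky and M.~Grohe.
Non-dichotomies in constraint satisfaction complexity.
In \emph{Proc. ICALP}, 2008.

\bibitem{BHM}
M.~Bodirsky, M.~Hils and B.~Martin.
On the scope of the universal-algebraic approach to constraint satisfaction.
\emph{Log. Methods Comput. Sci.} 8(3), 2012.

\bibitem{Bodlaender}
H.~L. Bodlaender.
A linear-time algorithm for finding tree-decompositions of small treewidth.
\emph{SIAM J. Comput.} 25(6), 1996.

\bibitem{BT}
B.~Bollob\'as and A.~Thomason.
Projections of bodies and hereditary properties of hypergraphs.
\emph{Bull. London Math. Soc.} 27(5), 1995.

\bibitem{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A} 43(1), 1986.

\bibitem{DJOOdtp}
K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak and G.~Osipov.
Disjunctive temporal problems under structural restrictions.
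In \emph{Proc. AAAI}, 2021.

\bibitem{DJOO}
K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak and G.~Osipov.
Solving infinite-domain CSPs using the patchwork property.
\emph{Artif. Intell.} 317:103880, 2023.
Theorem and section numbers refer to arXiv:2107.01428.

\bibitem{DLT}
F.~Denis, A.~Lemay and A.~Terlutte.
Residual finite state automata.
\emph{Fund. Inform.} 51(4), 2002.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
\emph{Parameterized Complexity}.
Springer, 1999.

\bibitem{FGJLV}
J.~K. Fichte, J.~Groven, P.~Jonsson, V.~Lagerkvist and J.~M. de~Vlas.
Maximum satisfiability of simple temporal problems.
arXiv:2607.23785, 2026.

\bibitem{Gallai}
T.~Gallai.
Transitiv orientierbare Graphen.
\emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.

\bibitem{Hodges}
W.~Hodges.
\emph{A Shorter Model Theory}.
Cambridge University Press, 1997.

\bibitem{HLR}
J.~Huang, J.~J. Li and J.~Renz.
Decomposition and tractability in qualitative spatial and temporal reasoning.
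\emph{Artif. Intell.} 195, 2013.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{J. Comput. System Sci.} 62(2), 2001.

\bibitem{KV}
P.~G. Kolaitis and M.~Y. Vardi.
Conjunctive-query containment and constraint satisfaction.
\emph{J. Comput. System Sci.} 61(2), 2000.

\bibitem{LM}
C.~Lutz and M.~Mili\v{c}i\'{c}.
A tableau algorithm for description logics with concrete domains and general TBoxes.
\emph{J. Automat. Reason.} 38, 2007.

\bibitem{SB}
J.~Shallit and Y.~Breitbart.
Automaticity I: Properties of a measure of descriptional complexity.
\emph{J. Comput. System Sci.} 53(1), 1996.

\bibitem{Tseitin}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\end{thebibliography}

\end{document}
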